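\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\stab}{\mathcal{RH}_\infty}
\newcommand{\Sd}{\mathcal{S}(d)}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\T}[1]{\mathcal{T}_{#1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{trace}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\begin{document}

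\title{Distributed $\mathcal{H}_\infty$ Control Subject to Nested Delay Patterns:\\ Bounding Controller Order by Maximum Weight Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies discrete-time $\mathcal{H}_\infty$ output feedback when the controller must respect the delays of a communication graph that is strongly connected ($p=1$) or is a chain of $p$ strongly connected components. Take any plant of order $n$ with a strictly proper control channel. We show that every strict norm bound achieved by a stabilizing rational controller with these delays is achieved by one of order at most $pn+\nu$, where $\nu$ is a sum of $p$ maximum matching weights read off from the delays. The plant may be unstable or singular, and quadratic invariance is not needed. When quadratic invariance does hold, one linear matrix inequality, affine in the norm bound and written directly in the plant matrices, decides the problem and returns a controller of that order. For every strongly connected pattern, and every $n$ at least the smaller of the numbers of controls and measurements, some plant requires exactly $n+\nu$ states. For chains, the bound is attained after adding channels whose finite delays are at most one, which changes neither $p$ nor $\nu$.
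\end{abstract}

\section{Introduction}

Optimal control under an information constraint is convex in the Youla parameter when the constraint is quadratically invariant (QI) \cite{RL06}. The convex program is infinite dimensional, so two questions remain for each class of constraints: whether it can be replaced by a finite test, and how many states the controller must have. We begin with what is known for delay constraints, sparsity constraints, and their combination.

For the $\mathcal{H}_2$ norm there are explicit solutions for state feedback with sparsity and delays \cite{LL15a} and for two-player output feedback \cite{LL15b}. Lamperski and Doyle \cite{LD13} solve the output feedback problem for strongly connected QI delay patterns. With $n$ plant states, $q$ measurements and largest delay $N$, their controller has order $n+q(N-1)$.

For the $\Hinf$ norm, the centralized problem is a linear matrix inequality (LMI), and order $n$ suffices \cite{GA94,SGC97}. Scherer \cite{S13} obtains an LMI and the order bound $pn$ in continuous time when both plant and controller are block triangular with $p$ blocks. For diagonal controllers, in contrast, Megretski \cite{Meg13} shows that the optimum can be irrational. Our starting point is the theorem of Matni \cite{M14} on strongly connected QI delay patterns. For a stable plant satisfying rank and orthogonality conditions, it reduces each norm bound $\gamma$ to an LMI by way of factorizations that depend on $\gamma$. It states no order bound, and leaves general unstable plants and a more direct method to future work. R\"osinger and Scherer \cite{RS17,RS20} subsequently gave a convex design of controllers with a parametric part and a block triangular dynamic part, which covers several strongly connected graphs coupled through a nested delay structure.

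This paper determines the worst-case number of controller states required by a strongly connected delay pattern, and shows that the reduction to finite dimensions does not depend on convexity. We treat \emph{nested} patterns, which include those of any chain of $p$ strongly connected components, and attach to each an integer $\nu$. For $p=1$, $\nu$ is the maximum weight of a matching between controls and measurements, where a pair with delay $d_{ij}$ has weight $\max(d_{ij}-1,0)$. Throughout, the map from controls to measurements is strictly proper. We prove the following.
\begin{enumerate}
\item Order $pn+\nu$ suffices for every achievable strict norm bound, with no QI, stability or rank assumption (Theorem \ref{thm:order}). Hence the problem is decidable for rational data. If the plant can be stabilized under the constraint and the usual rank conditions hold on the unit circle, an exactly optimal controller of at most this order exists (Corollary \ref{cor:opt}).
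\item Under QI, one LMI that is affine in $\gamma$ is necessary and sufficient, and returns a controller of order $pn+\nu$. It uses no factorization or nominal controller (Theorem \ref{thm:lmi}).
\item For $p=1$ the bound is attained for every pattern, once $n$ is at least the smaller of the numbers of controls and measurements. For $p>1$ it is attained after the pattern is enlarged without changing $p$ or $\nu$ (Theorem \ref{thm:sharp}). The extremal plants are stable and QI.
\end{enumerate}
In view of \cite{M14,RS17,RS20}, the existence of some finite convex test for such architectures is not our contribution. What is new, to our knowledge, is the order bound, its validity without QI, its sharpness, and an LMI that realizes it.

Two limitations should be noted. Order means the state dimension of the overall controller; an implementation spread over the nodes may duplicate states. Also, without QI our finite test is not convex, and we claim no efficient algorithm for it.

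Section \ref{sec:problem} sets up the problem and Section \ref{sec:review} collects the classical results that we use. Section \ref{sec:main} contains the three theorems. Section \ref{sec:example} applies them to the three-player chain, and Section \ref{sec:conc} concludes.

\section{Problem Formulation}
\label{sec:problem}

\subsection{Notation and Preliminaries}
\label{sec:notation}
Time is discrete, all data are real, and $\lambda=z^{-1}$.
\begin{itemize}
\item $e_i$ is a standard unit vector and $|\cdot|$ is the Euclidean norm.
\item The Markov parameters of a transfer matrix are defined by $F=\sum_{t\ge0}F[t]\lambda^t$. We put $\|F\|_2^2=\sum_t\tr(F[t]^\top F[t])$ and $F^\sim(\lambda)=F(1/\lambda)^\top$.
\item $\Hinf$ is the space of bounded analytic matrix functions on $|\lambda|<1$, and $\stab$ is its real-rational part. By Montel's theorem, a bounded sequence in $\Hinf$ has a locally uniformly convergent subsequence. Along it the Markov parameters converge and $\|\cdot\|_\infty$ is lower semicontinuous.
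\item $\deg F$ is the rank of the Hankel matrix $(F[s+t-1])_{s,t\ge1}$. It is finite exactly when $F$ is rational, and is then the McMillan degree. It is lower semicontinuous under convergence of Markov parameters, and does not increase on passing to a submatrix. The degree of a sum is the sum of the degrees if the summands have no common pole on the Riemann sphere.
\end{itemize}

\subsection{The synthesis problem subject to delay}
The plant $P$ is
\begin{equation}
x^+=Ax+B_1w+B_2u,\qquad \zeta=C_1x+D_{11}w+D_{12}u,\qquad y=C_2x+D_{21}w,
\label{eq:plant}
\end{equation}
with $x\in\mathbb{R}^n$, $u\in\mathbb{R}^m$, $y\in\mathbb{R}^q$ and arbitrary matrices. We write $P_{22}=C_2(zI-A)^{-1}B_2$.

A \emph{delay pattern} is an $m\times q$ matrix $d$ with entries in $\{0,1,2,\dots,\infty\}$. Its rows and columns refer to scalar channels. It defines the subspace
\[
\Sd=\{K\text{ proper and rational}\ :\ K_{ij}[t]=0\text{ whenever }t<d_{ij}\}.
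\]
The largest finite entry of $d$ is denoted by $N$.

\begin{defn}
The pattern $d$ is \emph{nested with $p$ levels} if there are maps $\rho$ from the rows onto $\{1,\dots,p\}$ and $\sigma$ from the columns onto $\{1,\dots,p\}$ such that $d_{ij}<\infty$ exactly when $\sigma(j)\le\rho(i)$. In that case put
\[
\cI_k=\{i:\rho(i)\ge k\},\qquad \cJ_k=\{j:\sigma(j)\le k\},\qquad \omega_{ij}=\max(d_{ij}-1,0).
\]
A \emph{matching} is a set of pairs $(i,j)$ no two of which share a row or a column. We define
\[
\nu_k=\max\Big\{\sum_{(i,j)\in\mathcal{M}}\omega_{ij}\ :\ \mathcal{M}\subset\cI_k\times\cJ_k\text{ a matching}\Big\},\qquad \nu=\nu_1+\dots+\nu_p .
\]
\end{defn}

\begin{example}
Let each node of a directed graph own at least one control and one measurement. Let $d_{ij}$ be the least total delay of a path from the owner of $y_j$ to the owner of $u_i$. If, of any two nodes, at least one can reach the other, then $d$ is nested and its levels are the strongly connected components. The patterns of \cite{M14} have $p=1$, and then $\nu\le\min(m,q)\max(N-1,0)$.
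\end{example}

Except in Remark \ref{rem:meg}, $d$ is nested. A controller $\xi^+=A_K\xi+B_Ky$, $u=C_K\xi+D_Ky$ has \emph{order} $\dim\xi$ and transfer matrix $K$. Put
\begin{equation}
\cA=\begin{bmatrix}A+B_2D_KC_2&B_2C_K\\B_KC_2&A_K\end{bmatrix},\quad
\cB=\begin{bmatrix}B_2D_K\\B_K\end{bmatrix},\quad
\cC=\begin{bmatrix}D_KC_2&C_K\end{bmatrix},\quad \cD=D_K,\quad
J_0=\begin{bmatrix}I_n\\0\end{bmatrix}.
\label{eq:cl}
\end{equation}
Then $(\cA,\cB,\cC,\cD)$ realizes $Q=K(I-P_{22}K)^{-1}$, the closed loop map to $u$ from a signal added to $y$. The closed loop map from $w$ to $\zeta$ is realized by
\begin{equation}
\cA,\qquad \cB_w=J_0B_1+\cB D_{21},\qquad \cC_\zeta=C_1J_0^\top+D_{12}\cC,\qquad \cD_{\zeta w}=D_{11}+D_{12}\cD D_{21}.
\label{eq:perf}
\end{equation}
The controller is \emph{stabilizing} if all eigenvalues of $\cA$ lie in the open unit disc. It is \emph{$\gamma$-admissible} if it is stabilizing, $K\in\Sd$, and \eqref{eq:perf} has $\Hinf$ norm less than $\gamma$.

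\begin{problem}
Given $P$, $d$ and $\gamma>0$, decide whether a $\gamma$-admissible controller exists, and if so find one of low order.
\end{problem}

\begin{defn}
$\Sd$ is \emph{quadratically invariant} under $P_{22}$ if $KP_{22}K\in\Sd$ for every $K\in\Sd$.
\end{defn}

\section{A Review of Four Classical Results}
\label{sec:review}

\begin{prop}[Bounded real lemma, see \cite{GA94}]
\label{prop:brl}
The matrix $\cA$ is stable and \eqref{eq:perf} has norm less than $\gamma$ if and only if there is $\cX>0$ such that $V(\chi)=\chi^\top\cX\chi$ satisfies
\begin{equation}
V(\cA\chi+\cB_ww)-V(\chi)+\gamma^{-1}|\cC_\zeta\chi+\cD_{\zeta w}w|^2-\gamma|w|^2<0\quad\text{for all }(\chi,w)\ne0.
\label{eq:diss}
\end{equation}
By a Schur complement, these conditions on $\cX$ are equivalent to
\begin{equation}
\begin{bmatrix}\cX&0&\cX\cA&\cX\cB_w\\0&\gamma I&\cC_\zeta&\cD_{\zeta w}\\ \star&\star&\cX&0\\ \star&\star&0&\gamma I\end{bmatrix}>0,
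\label{eq:brl}
\end{equation}
where $\star$ is determined by symmetry.
\end{prop}

\begin{prop}[\cite{RL06}]
\label{prop:qi}
Under QI, $K\in\Sd$ if and only if $K(I-P_{22}K)^{-1}\in\Sd$. Moreover $(P_{22})_{ji}=0$ whenever $\rho(i)>\sigma(j)$.
\end{prop}
\begin{proof}
Polarization gives $K_1P_{22}K_2+K_2P_{22}K_1\in\Sd$ for $K_1,K_2\in\Sd$. By induction, $K(P_{22}K)^t\in\Sd$ for $K\in\Sd$. As $P_{22}$ is strictly proper, each Markov parameter of $\sum_tK(P_{22}K)^t$ is a finite sum, and one implication follows. The inverse map has the same form with $-P_{22}$ in place of $P_{22}$.

If $\rho(i)>\sigma(j)$, choose $i',j'$ with $\rho(i')=\sigma(j)$ and $\sigma(j')=\rho(i)$. Take $K_1=\lambda^Ne_{i'}e_j^\top$ and $K_2=\lambda^Ne_ie_{j'}^\top$. The $(i',j')$ entry of $K_1P_{22}K_2+K_2P_{22}K_1$ is $\lambda^{2N}(P_{22})_{ji}$, and it vanishes because $d_{i'j'}=\infty$.
\end{proof}

A \emph{cover} of $\cI_k\times\cJ_k$ is a family of nonnegative integers $a_i$ $(i\in\cI_k)$ and $b_j$ $(j\in\cJ_k)$ with $a_i+b_j\ge\omega_{ij}$. Its \emph{size} is $\sum a_i+\sum b_j$.

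\begin{prop}[Egerv\'ary, see {\cite[Ch.~17]{Sch03}}]
\label{prop:eger}
The least size of a cover of $\cI_k\times\cJ_k$ is $\nu_k$.
\end{prop}

\begin{prop}[Carath\'eodory--Fej\'er, see \cite{FF90}]
\label{prop:cf}
Let $\Gamma\neq0$ be the lower triangular Toeplitz matrix with first column $(f_0,\dots,f_{\delta-1})$. Among scalar functions in $\Hinf$ with these first $\delta$ Markov parameters, exactly one has least norm. It equals the spectral norm $\|\Gamma\|$ times a Blaschke product of degree at most $\delta-1$.
\end{prop}

\section{Distributed $\mathcal{H}_\infty$ Control with $pn+\nu$ States}
\label{sec:main}

We first show that the delay constraints on a realization can be checked on a state subspace of dimension at most $\nu$. The norm bound needs at most $pn$ further dimensions, and the remaining states can be projected away. Applying the projection to the controller gives the order bound. Applying it to the closed loop gives the LMI.

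\subsection{Arbitrary plants}

\begin{thm}
\label{thm:order}
Let $P$ be any plant \eqref{eq:plant} and let $d$ be nested with $p$ levels. If a $\gamma$-admissible controller exists, then there is one of order at most $pn+\nu$.
\end{thm}

\begin{rem}
Projection onto Krylov subspaces is a standard way of matching moments \cite{VS87}, and orthogonal projection is a standard way of preserving passivity while doing so \cite{OCP98}. We borrow both ideas. Here the Krylov depths come from optimal covers and vary with the level, and the subspace is enlarged so that the projection preserves a \emph{closed loop} dissipation inequality.
\end{rem}

The proof rests on three lemmas. A \emph{triangular system} is a tuple $\Sigma=(G,\bA,\bB,\bC,\bD)$, with state split into $p$ possibly empty blocks, such that
\begin{itemize}
\item $G$ is block diagonal and positive definite, and $\bA$ is block lower triangular;
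\item $\bB e_j$ vanishes in the blocks $k<\sigma(j)$, and $\bC^\top e_i$ vanishes in the blocks $k>\rho(i)$.
\end{itemize}
Its transfer matrix is $\bD+\bC(zG-\bA)^{-1}\bB$. An ordinary realization is called triangular if it is so with $G=I$. The coordinate projection onto block $k$ is denoted by $\Pi_k$.

\begin{lem}
\label{lem:tri}
Suppose $F_{ij}=0$ whenever $\sigma(j)>\rho(i)$. Then any realization $(\bA,\bB,\bC,\bD)$ of $F$ becomes triangular after an orthogonal change of state coordinates.
\end{lem}
\begin{proof}
Let $\Xi_1$ be the state space. For $2\le k\le p+1$ let $\Xi_k$ be the span of the vectors $\bA^t\bB e_j$ with $t\ge0$ and $\sigma(j)\ge k$. These subspaces decrease to $\Xi_{p+1}=0$ and are invariant under $\bA$. Also $\bB e_j\in\Xi_{\sigma(j)}$, and the hypothesis gives $e_i^\top\bC\,\Xi_{\rho(i)+1}=0$. Take as block $k$ an orthonormal basis of $\Xi_k\cap\Xi_{k+1}^\perp$.
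\end{proof}

The next lemma uses the lattice argument familiar from assignment games \cite{SS71}.

\begin{lem}
\label{lem:cover}
There are covers $(a^k,b^k)$ of $\cI_k\times\cJ_k$, of size $\nu_k$, such that $a_i^{k+1}\ge a_i^k$ for $i\in\cI_{k+1}$ and $b_j^{k+1}\le b_j^k$ for $j\in\cJ_k$.
\end{lem}
\begin{proof}
Start with any smallest cover at level $1$. Suppose that $(a,b)$ has been chosen at level $k$, and let $(a',b')$ be a smallest cover at level $k+1$. The indices common to both are $i\in\cI_{k+1}$ and $j\in\cJ_k$. On these indices give level $k+1$ the values $\max(a_i,a_i')$ and $\min(b_j,b_j')$, and give level $k$ the values $\min(a_i,a'_i)$ and $\max(b_j,b'_j)$. Leave the other values unchanged.

Both new families are covers. Indeed, for a pair in $\cI_{k+1}\times\cJ_k$ each new sum is at least $\min(a_i+b_j,a_i'+b_j')$, and for the other pairs no value has decreased. The two sizes still add up to $\nu_k+\nu_{k+1}$, so by Proposition \ref{prop:eger} both covers are smallest. Keep $(a,b)$ at level $k$ and use the new cover at level $k+1$.
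\end{proof}

Fix such covers. By minimality their entries are at most $N$. Extend them by $a_i^k=\infty$ for $k>\rho(i)$ and $b_j^k=\infty$ for $k<\sigma(j)$, so that $a_i^k+b_j^k\ge\omega_{ij}$ for all $i,j,k$. Put
\[
\Pi_{j,s}=\sum_{k:\,b_j^k\ge s}\Pi_k,\qquad \Pi'_{i,s}=\sum_{k:\,a_i^k\ge s}\Pi_k .
\]
By Lemma \ref{lem:cover}, $\Pi_{j,s}$ projects onto an initial segment of the blocks and $\Pi'_{i,s}$ onto a final segment. Both segments shrink as $s$ grows.

The \emph{test vectors} $r_{j,s}$ and $l_{i,s}$, $1\le s\le N$, of a triangular system are the unique solutions of
\begin{equation}
\begin{aligned}
Gr_{j,1}&=\Pi_{j,1}\bB e_j,&\qquad Gr_{j,s}&=\Pi_{j,s}\bA r_{j,s-1}&&(s\ge2),\\
Gl_{i,1}&=\Pi'_{i,1}\bC^\top e_i,&\qquad Gl_{i,s}&=\Pi'_{i,s}\bA^\top l_{i,s-1}&&(s\ge2).
\end{aligned}
\label{eq:rec}
\end{equation}
We will express the delay constraints by the equations
\begin{equation}
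\begin{gathered}
\bD_{ij}=0\qquad(d_{ij}>0),\\
e_i^\top\bC r_{j,t}+l_{i,t}^\top(\bB e_j-Gr_{j,1})+\sum_{s=2}^{t}l_{i,t-s+1}^\top(\bA r_{j,s-1}-Gr_{j,s})=0\qquad(1\le t<d_{ij}<\infty).
\end{gathered}
\label{eq:mark}
\end{equation}
For $W=\diag(W_1,\dots,W_p)$ of full column rank, define the triangular system
\[
\Sigma^W=(W^\top GW,\ W^\top\bA W,\ W^\top\bB,\ \bC W,\ \bD).
\]

\begin{lem}
\label{lem:test}
Let $\Sigma$ be a triangular system.
\begin{enumerate}
\item[(a)] Suppose that its test vectors have the form $r_{j,s}=W\tilde r_{j,s}$ and $l_{i,s}=W\tilde l_{i,s}$. Then $\tilde r_{j,s}$ and $\tilde l_{i,s}$ are the test vectors of $\Sigma^W$, and \eqref{eq:mark} holds for $\Sigma^W$ if and only if it holds for $\Sigma$.
\item[(b)] If $G=I$, then $r_{j,s}=\Pi_{j,s}\bA^{s-1}\bB e_j$ and $l_{i,s}=\Pi'_{i,s}(\bA^\top)^{s-1}\bC^\top e_i$. Block $k$ of $r_{j,s}$ vanishes unless $j\in\cJ_k$ and $s\le b_j^k$. Block $k$ of $l_{i,s}$ vanishes unless $i\in\cI_k$ and $s\le a_i^k$. Thus at most $\nu_k$ test vectors are nonzero in block $k$.
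\item[(c)] The transfer matrix $F$ of $\Sigma$ lies in $\Sd$ if and only if \eqref{eq:mark} holds.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Multiply \eqref{eq:rec} on the left by $W^\top$, which intertwines the block projections of the two state spaces. This gives \eqref{eq:rec} for $\Sigma^W$. Each term of \eqref{eq:mark} has the same value for the two systems.

(b) Since $\bA$ is block lower triangular and the initial segments shrink, $\Pi_{j,s}\bA=\Pi_{j,s}\bA\Pi_{j,s-1}$. Likewise $\Pi'_{i,s}\bA^\top=\Pi'_{i,s}\bA^\top\Pi'_{i,s-1}$. The formulas follow by induction. The statements on blocks follow because $\bA^{s-1}\bB e_j$ vanishes in the blocks $k<\sigma(j)$, and $(\bA^\top)^{s-1}\bC^\top e_i$ vanishes in the blocks $k>\rho(i)$.

(c) By (a) with $W=G^{-1/2}$, we may assume $G=I$. We have $F[0]=\bD$. If $d_{ij}=\infty$, triangularity gives $F_{ij}[t]=0$ for $t\ge1$. Now let $1\le t<d_{ij}<\infty$, and put $\delta_1=\bB e_j-r_{j,1}$ and $\delta_s=\bA r_{j,s-1}-r_{j,s}$ for $s\ge 2$. Telescoping gives $\bA^{t-1}\bB e_j=r_{j,t}+\sum_{s=1}^t\bA^{t-s}\delta_s$, and hence
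\[
F_{ij}[t]=e_i^\top\bC r_{j,t}+\sum_{s=1}^t\big((\bA^\top)^{t-s}\bC^\top e_i\big)^\top\delta_s .
\]
By \eqref{eq:rec}, $\delta_s$ is supported on the blocks with $b_j^k\le s-1$. On these blocks $a_i^k\ge t-s+1$, because $a_i^k+b_j^k\ge d_{ij}-1\ge t$. So by (b), $(\bA^\top)^{t-s}\bC^\top e_i$ agrees there with $l_{i,t-s+1}$. Therefore $F_{ij}[t]$ equals the left side of the second line of \eqref{eq:mark}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}]
Take a $\gamma$-admissible controller and a function $V$ as in Proposition \ref{prop:brl}. Change the controller coordinates so that the lower right block of $\cX$ is the identity. Completing the square gives
\[
V(x,\xi)=x^\top Xx+|\xi-Ux|^2,
\]
where $X>0$ and $U$ has $n$ columns. An orthogonal change of $\xi$ preserves this form, so by Lemma \ref{lem:tri} we may assume that $(A_K,B_K,C_K,D_K)$ is triangular.

Let the columns of $W_k$ be an orthonormal basis for the span of the $k$th blocks of the columns of $U$ and of the controller's test vectors. By Lemma \ref{lem:test}(b), $W_k$ has at most $n+\nu_k$ columns. With $W=\diag(W_1,\dots,W_p)$, consider the controller
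\[
\eta^+=W^\top A_KW\eta+W^\top B_Ky,\qquad u=C_KW\eta+D_Ky .
\]
Its order is at most $pn+\nu$. Its transfer matrix lies in $\Sd$ by Lemma \ref{lem:test}(a) and (c).

Put $\tilde V(x,\eta)=V(x,W\eta)$, which is positive definite. Run the new loop for one step from $(x,\eta)$ and the old loop for one step from $(x,W\eta)$, with the same $w$. They produce the same $y$, $u$, $\zeta$ and $x^+$, and $W\eta^+=WW^\top\xi^+$. The orthogonal projection $WW^\top$ fixes the columns of $U$, so
\[
|W\eta^+-Ux^+|=|WW^\top(\xi^+-Ux^+)|\le|\xi^+-Ux^+| .
\]
Thus $\tilde V(x^+,\eta^+)\le V(x^+,\xi^+)$, and $\tilde V$ satisfies \eqref{eq:diss} for the new loop. By Proposition \ref{prop:brl}, the new controller is $\gamma$-admissible.
\end{proof}

\begin{cor}
\label{cor:opt}
Let $d$ be nested. QI is not assumed.
\begin{enumerate}
\item For rational $\gamma$ and rational plant matrices, the existence of a $\gamma$-admissible controller is decidable.
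\item Suppose that some controller with $K\in\Sd$ is stabilizing, and that for $|z|=1$ the matrices
\[
\begin{bmatrix}A-zI&B_2\\C_1&D_{12}\end{bmatrix},\qquad \begin{bmatrix}A-zI&B_1\\C_2&D_{21}\end{bmatrix}
\]
have full column rank and full row rank, respectively. Then the infimum $\gamma_{\inf}$ of the closed loop norm over stabilizing controllers with $K\in\Sd$ is attained by one of order at most $pn+\nu$.
\end{enumerate}
\end{cor}
\begin{proof}
1) By Theorem \ref{thm:order}, and by adding disconnected states with zero dynamics, we may fix the order at $pn+\nu$. By the Cayley--Hamilton theorem, only the constraints $K_{ij}[t]=0$ with $t\le pn+\nu$ need to be imposed. Together with \eqref{eq:brl}, they form a finite system of polynomial equations and inequalities in $\cX$ and the controller matrices. Such systems are decidable \cite{T51}.

2) Choose $F$ and $L$ with $A+B_2F$ and $A+LC_2$ stable. We use the observer-based Youla parameterization \cite{ZDG96}. The transfer matrices of stabilizing controllers are exactly
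\begin{equation}
K=M_{11}+M_{12}\Phi(I-M_{22}\Phi)^{-1}M_{21},\qquad\Phi\in\stab,
\label{eq:youla}
\end{equation}
where $M$ is a fixed proper rational matrix with $M_{22}[0]=0$, $M_{12}[0]=I$ and $M_{21}[0]=I$. The closed loop is $\T1+\T2\Phi\T3$, where $\T1\in\stab$, and $\T2$ and $\T3$ are realized by $(A+B_2F,B_2,C_1+D_{12}F,D_{12})$ and $(A+LC_2,B_1+LD_{21},C_2,D_{21})$. The rank conditions say that $\T2$ has full column rank and $\T3$ has full row rank on the unit circle.

By Theorem \ref{thm:order} there is a minimizing sequence of controllers of order at most $pn+\nu$. Its Youla parameters are bounded, by the rank properties of $\T2$ and $\T3$. A subsequence converges locally uniformly to some $\Phi\in\Hinf$ with $\|\T1+\T2\Phi\T3\|_\infty\le\gamma_{\inf}$. Define a power series $K$ from this $\Phi$ by \eqref{eq:youla}. Each Markov parameter in \eqref{eq:youla} is a polynomial in finitely many of those of $\Phi$. So $K$ satisfies the delay constraints and $\deg K\le pn+\nu$.

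In particular $K$ is rational. Hence so are $\Psi=M_{12}^{-1}(K-M_{11})M_{21}^{-1}$ and $\Phi=(I+\Psi M_{22})^{-1}\Psi$. Thus $\Phi\in\stab$, and a minimal realization of $K$ is stabilizing and optimal.
\end{proof}

\subsection{The quadratically invariant case}

Assume now that QI holds. By Proposition \ref{prop:qi}, Lemma \ref{lem:tri} applies to $P_{22}$ with the roles of $\rho$ and $\sigma$ exchanged. We may therefore split $x$ into blocks of sizes $n_1,\dots,n_p\ge0$ such that
\begin{equation}
\begin{gathered}
A\text{ is block lower triangular},\\
B_2e_i\text{ vanishes in the blocks }k<\rho(i),\qquad C_2^\top e_j\text{ vanishes in the blocks }k>\sigma(j).
\end{gathered}
\label{eq:planttri}
\end{equation}
For $p=1$ no change of coordinates is needed. Let $\kappa(c)$ be the block containing the $c$th coordinate of $x$.

The LMI involves some fixed vectors with entries $0$ and $1$. To define them, introduce the following labels, each with a set of levels:
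\[
\begin{array}{ll|l}
\text{label}&&\text{levels }k\\ \hline
J_c&(1\le c\le n)&k\ge\kappa(c)\\
E_c&(1\le c\le n)&k\le\kappa(c)\\
r_{j,s}&(1\le j\le q,\ 1\le s\le N)&k\ge\sigma(j)\text{ and }b_j^k\ge s\\
l_{i,s}&(1\le i\le m,\ 1\le s\le N)&k\le\rho(i)\text{ and }a_i^k\ge s
\end{array}
\]
Exactly $h_k=n+n_k+\nu_k$ labels have level $k$. Put
\[
h=h_1+\dots+h_p=(p+1)n+\nu .
\]
Split $\mathbb{R}^h$ into $p$ blocks, with one coordinate in block $k$ for each label that has level $k$. To each label assign the sum of the unit vectors of its coordinates, which is zero if it has no level. Call these vectors $\bar J_c$, $\bar E_c$, $\bar r_{j,s}$ and $\bar l_{i,s}$, and let $\bar J$ and $\bar E$ be the $h\times n$ matrices with columns $\bar J_c$ and $\bar E_c$.

Consider, for matrices $E$ and $J$ with $n$ columns, the conditions
\begin{equation}
\begin{gathered}
E^\top GJ=I,\qquad E^\top\bA=AE^\top G+B_2\bC,\qquad E^\top\bB=B_2\bD,\\
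\bA J=GJA+\bB C_2,\qquad \bC J=\bD C_2,
\end{gathered}
\label{eq:loop}
\end{equation}
\begin{equation}
\begin{bmatrix}G&0&\bA&GJB_1+\bB D_{21}\\0&\gamma I&C_1E^\top G+D_{12}\bC&D_{11}+D_{12}\bD D_{21}\\ \star&\star&G&0\\ \star&\star&0&\gamma I\end{bmatrix}>0 .
\label{eq:lmi}
\end{equation}

\begin{thm}
\label{thm:lmi}
Let $d$ be nested with $p$ levels, let $\Sd$ be QI under $P_{22}$, and let the plant be in coordinates satisfying \eqref{eq:planttri}. Then
\begin{enumerate}
\item a $\gamma$-admissible controller exists if and only if some triangular system $(G,\bA,\bB,\bC,\bD)$ on $\mathbb{R}^h$ satisfies \eqref{eq:rec}, \eqref{eq:mark}, \eqref{eq:loop} and \eqref{eq:lmi} with $(E,J,r,l)=(\bar E,\bar J,\bar r,\bar l)$; and
\item given a solution, let $Z$ be a basis matrix of $\ker\bar E^\top G$, and let $Z^\sharp$ consist of the last $h-n$ rows of $[\,\bar J\ \ Z\,]^{-1}$. Then
\begin{equation}
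A_K=Z^\sharp G^{-1}\bA Z,\qquad B_K=Z^\sharp G^{-1}\bB,\qquad C_K=\bC Z,\qquad D_K=\bD
\label{eq:controller}
\end{equation}
is a $\gamma$-admissible controller of order $pn+\nu$.
\end{enumerate}
\end{thm}

\begin{rem}
Since $\bar E,\bar J,\bar r,\bar l$ are constants, all the conditions are jointly affine in $(G,\bA,\bB,\bC,\bD,\gamma)$. They consist of linear equations and one strict LMI of size $2h+\dim w+\dim\zeta$, which already implies $G>0$. For $d=0$ they reduce to the change of variables of \cite{SGC97}, and the use of one set of variables per level has its precedent in \cite{S13}. The equations \eqref{eq:loop} are a state-space counterpart of the affine closed loop constraints of \cite{WMD19}.
\end{rem}

To prove necessity we will use the blocks of the labelled vectors as a basis, so they must be made linearly independent. The next lemma does this. For a realization \eqref{eq:cl}, define
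\begin{align*}
R_k&=\big[\,J_0e_c\ \ (\kappa(c)\le k),\quad \cA^{s-1}\cB e_j\ \ (j\in\cJ_k,\ 1\le s\le b_j^k)\,\big],\\
L_k&=\big[\,J_0e_c\ \ (\kappa(c)\ge k),\quad (\cA^\top)^{s-1}\cC^\top e_i\ \ (i\in\cI_k,\ 1\le s\le a_i^k)\,\big].
\end{align*}
Together these have one column for each label with level $k$. If the controller realization is triangular and $K\in\Sd$, we group the $k$th blocks of $x$ and $\xi$ into block $k$ of the closed loop state. By \eqref{eq:planttri}, $(\cA,\cB,\cC,\cD)$ is then triangular.

\begin{lem}
\label{lem:rank}
If a $\gamma$-admissible controller exists, then there are a $\gamma$-admissible controller with a triangular realization and an invertible block lower triangular matrix $T$ with the following properties. The matrix $\cX=T^\top T$ satisfies \eqref{eq:brl}, and for each $k$ the $k$th block row $W_k$ of $[\,TR_k\ \ T^{-\top}L_k\,]$ has full column rank.
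\end{lem}
\begin{proof}
Make the controller triangular by Lemma \ref{lem:tri}, and add three kinds of states.
\begin{itemize}
\item For each $j$, add to block $\sigma(j)$ a shift register of length $N$. Its cell $s$ holds the $j$th controller input from $s$ steps earlier. Nothing reads this register.
\item For each $i$, add to block $\rho(i)$ an undriven shift register of length $N$. The content of its cell $s$ is added to $u_i$ after $s-1$ steps.
\item Add to each block $k$ a further $h_k$ idle states, whose rows and columns in the realization are zero.
\end{itemize}
The realization stays triangular, $K$ is unchanged, and $\cA$ gains only zero eigenvalues. So the controller is still $\gamma$-admissible.

Fix $k$, and put $R=(\Pi_1+\dots+\Pi_k)R_k$ and $L=(\Pi_k+\dots+\Pi_p)L_k$. We claim that both have full column rank. The vector $\cA^{s-1}\cB e_j$ is the state at time $s$ after a unit impulse is added to $y_j$ at time $0$. Its entry in cell $s'$ of input register $j'$ is $0$ if $s'>s$. If $s'=s$, the entry is $1$ for $j'=j$ and $0$ otherwise. The registers with $j'\in\cJ_k$ lie in blocks $1,\dots,k$, and $J_0$ vanishes on them. So in a vanishing combination of the columns of $R$, the coefficients of the vectors $\cA^{s-1}\cB e_j$ are zero, by downward induction on $s$. The remaining columns are distinct unit vectors, which proves the claim for $R$.

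Similarly, the entry of $(\cA^\top)^{s-1}\cC^\top e_i$ in cell $s'$ of output register $i'$ is the value of $u_i$ at time $s-1$ when the initial state is the unit vector of that cell. It is $0$ if $s'>s$. If $s'=s$, it is $1$ for $i'=i$ and $0$ otherwise. The same argument now applies to $L$.

Let $S_1$ and $S_2$ consist of unit vectors of distinct idle states in block $k$, with as many columns as $R$ and $L$ respectively, and with $S_1^\top S_2=0$. The matrices $R_k$ and $L_k$ vanish on idle states. Hence
\[
T_k=(I+S_1R^\top)(I-LS_2^\top)
\]
is a product of two unipotent block lower triangular matrices, and $T_k^{-\top}=(I-RS_1^\top)(I+S_2L^\top)$. It follows that
\[
T_kR_k=R_k+S_1R^\top R,\qquad T_k^{-\top}L_k=L_k+S_2L^\top L .
\]
For $T=T_k$, the rows of $W_k$ at the chosen idle states thus form the invertible matrix $\diag(R^\top R,L^\top L)$.

Consequently each $\det(W_k^\top W_k)$ is a nonzero rational function of the block lower triangular matrix $T$. Every positive definite matrix has the form $T^\top T$ with $T$ block lower triangular, by Cholesky factorization in reverse order. So, by Proposition \ref{prop:brl}, the matrices $T$ for which $T^\top T$ satisfies \eqref{eq:brl} form a nonempty open set. This set contains a point where none of the $p$ determinants vanishes.
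\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lmi}]
\emph{Necessity.} Take the controller and the matrix $T$ of Lemma \ref{lem:rank}, and put
\[
\Sigma=(I,\ T\cA T^{-1},\ T\cB,\ \cC T^{-1},\ \cD),\qquad J=TJ_0,\qquad E=T^{-\top}J_0 .
\]
This is a triangular system with transfer matrix $Q$, and $Q\in\Sd$ by Proposition \ref{prop:qi}. So its test vectors satisfy \eqref{eq:rec} and \eqref{eq:mark}. From \eqref{eq:cl} we read off
\[
J_0^\top\cA=AJ_0^\top+B_2\cC,\qquad J_0^\top\cB=B_2\cD,\qquad \cA J_0=J_0A+\cB C_2,\qquad \cC J_0=\cD C_2,
\]
which together with $J_0^\top J_0=I$ give \eqref{eq:loop}. Congruence of \eqref{eq:brl} by $\diag(T^{-1},I,T^{-1},I)$ gives \eqref{eq:lmi}.

Each label now names a vector: a column of $J$ or $E$, or a test vector of $\Sigma$. This vector vanishes in the blocks that are not levels of its label. For $J$ and $E$ this holds because $T$ is block lower triangular, and for the test vectors it is Lemma \ref{lem:test}(b). At a level $k$ of the label, the $k$th block of the vector is the corresponding column of $W_k$, again by Lemma \ref{lem:test}(b). Order the columns of $W_k$ as the coordinates of block $k$ of $\mathbb{R}^h$, and put $W=\diag(W_1,\dots,W_p)$. Then
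\[
J=W\bar J,\qquad E=W\bar E,\qquad r_{j,s}=W\bar r_{j,s},\qquad l_{i,s}=W\bar l_{i,s},
\]
and $W$ has full column rank.

We check that $\Sigma^W$ is a solution. Lemma \ref{lem:test}(a) gives \eqref{eq:rec} and \eqref{eq:mark}. For \eqref{eq:loop}, substitute for $E$ and $J$, multiply the second equation on the right by $W$, and multiply the fourth on the left by $W^\top$. Congruence by $\diag(W,I,W,I)$ gives \eqref{eq:lmi}.

\emph{Sufficiency and part 2.} Given a solution, put $Y=\bar E^\top G$, $\hat A=G^{-1}\bA$ and $\hat B=G^{-1}\bB$. Then \eqref{eq:loop} reads
\[
Y\bar J=I,\qquad Y\hat A=AY+B_2\bC,\qquad Y\hat B=B_2\bD,\qquad \hat A\bar J=\bar JA+\hat BC_2,\qquad \bC\bar J=\bD C_2 .
\]
By the first equation, $S=[\,\bar J\ \ Z\,]$ is invertible, and the block rows of $S^{-1}$ are $Y$ and $Z^\sharp$. The other equations and \eqref{eq:controller} give
\[
S^{-1}\hat AS=\begin{bmatrix}A+B_2D_KC_2&B_2C_K\\B_KC_2&A_K\end{bmatrix},\qquad
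S^{-1}\hat B=\begin{bmatrix}B_2D_K\\B_K\end{bmatrix},\qquad
\bC S=\begin{bmatrix}D_KC_2&C_K\end{bmatrix}.
\]
These are the matrices \eqref{eq:cl} for the controller \eqref{eq:controller}. Also $S^{-1}\bar J=J_0$ and $YS=J_0^\top$. So congruence of \eqref{eq:lmi} by $\diag(S,I,S,I)$ gives \eqref{eq:brl} with $\cX=S^\top GS$. The controller is therefore stabilizing and achieves norm less than $\gamma$.

The transfer matrix of the solution is $K(I-P_{22}K)^{-1}$. By \eqref{eq:rec}, its test vectors are $\bar r$ and $\bar l$, so it lies in $\Sd$ by Lemma \ref{lem:test}(c). Proposition \ref{prop:qi} gives $K\in\Sd$. The order is $h-n=pn+\nu$.
\end{proof}

Under QI, synthesis therefore takes four steps, with no search over $\gamma$.
\begin{enumerate}
\item Solve $p$ assignment problems to obtain smallest covers, and align them as in Lemma \ref{lem:cover}.
\item If $p>1$, put the plant in the form \eqref{eq:planttri}.
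\item Compute $\gamma_{\inf}$ as the infimum of $\gamma$ subject to the conditions of Theorem \ref{thm:lmi}, and take a solution for any desired $\gamma>\gamma_{\inf}$.
\item Form the controller \eqref{eq:controller}.
\end{enumerate}

\subsection{Sharpness of the order bound}

Say that a pattern \emph{forces order $\mu$ with $n$ states} if there are a stable plant of order $n$ with $P_{22}=0$ and a number $\gamma$ such that $\gamma$-admissible controllers exist and all have order at least $\mu$. For such a plant QI holds trivially, and the transfer matrices of stabilizing controllers are the elements of $\stab$.

\begin{thm}
\label{thm:sharp}
Let $d$ be an $m\times q$ nested pattern with $p$ levels.
\begin{enumerate}
\item If $p=1$, then for every $n\ge\min(m,q)$ the pattern $d$ forces order $n+\nu$ with $n$ states.
\item For any $p$, the pattern $d$ is a submatrix of a nested pattern $d'$ with $p$ levels, whose new finite entries are $0$ or $1$ and which has the same $\nu_1,\dots,\nu_p$, such that for every $n\ge\min(m,q)$ the pattern $d'$ forces order $pn+\nu$ with $n$ states.
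\end{enumerate}
\end{thm}

Part 1 is built from the following scalar problems.

\begin{lem}
\label{lem:scalar}
For all integers $n_0,\delta\ge1$ there are a scalar $f\in\stab$ of degree $n_0$ and a real Blaschke product $\theta$ with $\deg(f-\theta)=n_0+\delta-1$, such that $\theta$ is the only function of $\Hinf$ norm at most $1$ that agrees with $f$ modulo $\lambda^\delta$.
\end{lem}
\begin{proof}
Take $f=c_0\sum_{c=1}^{n_0}(1-\alpha_c\lambda)^{-1}$ with distinct $\alpha_c\in(0,1)$. Choose $c_0>0$ so that the Toeplitz matrix $\Gamma$ of $f[0],\dots,f[\delta-1]$ has norm $1$. Proposition \ref{prop:cf} gives the unique function $\theta$, which is real by uniqueness. Let $g=\deg\theta\le\delta-1$, and write $\theta=\theta_1/\theta_2$ with coprime real polynomials in $\lambda$ of degree at most $g$.

The matrix $\Gamma$ represents multiplication by $\theta$ modulo $\lambda^\delta$. For any polynomial $\varphi$ of degree at most $\delta-1-g$, it maps the coefficient vector of $\theta_2\varphi$ to that of $\theta_1\varphi$. These have equal length, because $|\theta|=1$ on the unit circle. So the vectors $\theta_2\varphi$ form a subspace of dimension $\delta-g$ in the top eigenspace of $\Gamma^\top\Gamma$.

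All entries of $\Gamma^\top\Gamma$ are positive, so by Perron's theorem this eigenspace is spanned by one positive vector. Hence $g=\delta-1$ and the coefficients of $\theta_2$ have one sign. Thus $\theta$ has no pole at any of the points $1/\alpha_c$, and the degrees of $f$ and $\theta$ add.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
1) We use plants $\zeta=\T1w-u$, $y=w$, where $\T1\in\stab$ has degree $n$. It suffices to find $\T1$ and $\gamma_0\ge 0$ with two properties:
\begin{itemize}
\item some $K\in\Sd\cap\stab$ has $\|\T1-K\|_\infty\le\gamma_0$;
\item every $K\in\Hinf$ that satisfies the delay constraints and this inequality has $\deg K\ge n+\nu$.
\end{itemize}
Indeed, suppose that there were $\gamma$-admissible controllers of order below $n+\nu$ for all $\gamma>\gamma_0$. A limit as $\gamma\downarrow\gamma_0$, taken as in Section \ref{sec:notation}, would contradict the second property.

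If $d=0$, take any $\T1$ of degree $n$ and $\gamma_0=0$. Otherwise there is a nonempty matching $\mathcal{M}$ of weight $\nu$ with $d_{ij}\ge1$ on all its pairs. It has at most $\min(m,q)$ pairs, so we can write $n=\sum_{\mathcal{M}}n_{ij}$ with $n_{ij}\ge1$. Let $f_{ij}$ and $\theta_{ij}$ be given by Lemma \ref{lem:scalar} for $(n_{ij},d_{ij})$, and put
\[
\T1=\sum_{(i,j)\in\mathcal{M}}f_{ij}e_ie_j^\top,\qquad\gamma_0=1 .
\]
The controller $\sum_{\mathcal{M}}(f_{ij}-\theta_{ij})e_ie_j^\top$ gives the first property. For $K$ as in the second, Lemma \ref{lem:scalar} gives $(\T1-K)_{ij}=\theta_{ij}$ for $(i,j)\in\mathcal{M}$. This entry has modulus one on the unit circle, so the rest of row $i$ of $\T1-K$ vanishes. The submatrix of $K$ on the matched rows and columns is therefore, up to permutation, $\diag(f_{ij}-\theta_{ij})$. Its degree is $\sum_{\mathcal{M}}(n_{ij}+d_{ij}-1)=n+\nu$.

2) We construct an $\mathcal{H}_2$ problem whose solution has degree at least $pn+\nu$, and then embed it in an $\Hinf$ problem.

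\emph{The enlarged pattern.} Take rows $(i,k)$ for $1\le k\le\rho(i)$, of level $k$, and columns $(j,k')$ for $\sigma(j)\le k'\le p$, of level $k'$. Identify the original row $i$ with $(i,\rho(i))$ and the original column $j$ with $(j,\sigma(j))$. Original entries keep their delays. Each other entry has delay $0$ if $k'\le k$ and $\infty$ otherwise. Call this pattern $d^\circ$, and let $q'$ be its number of columns. To obtain $d'$, append $q'$ rows of level $p$ with all delays equal to $1$. All new finite entries have weight zero, so the numbers $\nu_k$ are unchanged.

Let $O_1$ be the constant matrix that adds all rows $(i,k)$ with $k<\rho(i)$ to row $(i,\rho(i))$. Let $O_2$, acting on the right, add all columns $(j,k')$ with $k'>\sigma(j)$ to column $(j,\sigma(j))$. Both are invertible and block lower triangular. So $O_1RO_2\in\mathcal{S}(d^\circ)$ if and only if $R$ is block lower triangular and
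\[
\sum_{\sigma(j)\le k'\le k\le\rho(i)}R_{(i,k),(j,k')}[t]=0\qquad(t<d_{ij}<\infty).
\]
Let $\mathcal{R}$ be the subspace of all such $R\in\stab$.

\emph{The $\mathcal{H}_2$ problem.} Fix distinct $\alpha_1,\dots,\alpha_n\in(0,1)$. For vectors $g_c\in\mathbb{R}^m$ and $g'_c\in\mathbb{R}^q$ put
\[
F=\sum_{c=1}^n\frac{g_c(g'_c)^\top}{1-\alpha_c\lambda},\qquad F^\circ_{ij}=\sum_{t<d_{ij}}F_{ij}[t]\lambda^t\quad(d_{ij}<\infty).
\]
Let $F^{(k)}$ and $F^{\circ(k)}$ be the restrictions to $\cI_k\times\cJ_k$. If all entries of the vectors are nonzero, then $\deg F^{(k)}=n$.

For fixed $k$, the inequality $\deg F^{\circ(k)}\ge\nu_k$ holds for at least one choice of vectors. Namely, let $(g_c,g'_c)$ run through the pairs $(e_i,e_j)$ of a maximum weight matching in $\cI_k\times\cJ_k$, and set the remaining vectors to zero. This is possible since $n\ge\min(m,q)$. Hankel minors are polynomials in the vectors, so the inequality holds outside a proper algebraic set. We can therefore fix vectors for which $\deg F^{(k)}=n$ and $\deg F^{\circ(k)}\ge\nu_k$ for all $k$.

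Define $\T1$ by $(\T1)_{(i,k),(j,k')}=F_{ij}$. It repeats rows and columns of $F$, so it has degree $n$. Let $R^*$ have entries $F_{ij}-F^\circ_{ij}$ for $k'\le k$, and $0$ otherwise. Then $R^*\in\mathcal{R}$. The entries of $\Theta=\T1-R^*$ with $k'\le k$ equal $F^\circ_{ij}$, independently of $k$ and $k'$. So $\Theta$ is orthogonal to $\mathcal{R}$, and
\begin{equation}
\|\T1-R\|_2^2=\|\Theta\|_2^2+\|R-R^*\|_2^2\qquad(R\in\mathcal{R}).
\label{eq:pyth}
\end{equation}
The $k$th diagonal block of $R^*$ is $F^{(k)}-F^{\circ(k)}$. Its degree is at least $n+\nu_k$, because the second term has poles only at $\lambda=\infty$ and the first has none there. By Lemma \ref{lem:tri}, $R^*$ has a minimal realization that is triangular, and state block $k$ of this realization realizes the $k$th diagonal block. Hence $\deg R^*\ge pn+\nu$.

\emph{The $\Hinf$ problem.} This step is suggested by the fact that minimum entropy control tends to $\mathcal{H}_2$ control as the norm bound is relaxed \cite{MG90}. Write $\Theta^\sim\Theta=H+H^\sim$ with $H\in\stab$, so that $2\tr H[0]=\|\Theta\|_2^2$. For $\epsilon>0$ put $\Delta=I-\epsilon^2H[0]$, and consider the stable plant of order $n$
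\[
\zeta=\begin{bmatrix}\epsilon(\T1w-O_1^{-1}u^\circ)\\ \Delta w+u'\end{bmatrix},\qquad y=O_2^{-1}w .
\]
Here $u^\circ$ collects the controls of $d^\circ$ and $u'$ the appended ones. The stable controllers in $\mathcal{S}(d')$ are $u^\circ=O_1RO_2y$, $u'=R'O_2y$, with $R\in\mathcal{R}$ and $R'\in\stab$ strictly proper. The closed loop is
\[
\Lambda=\begin{bmatrix}\epsilon(\T1-R)\\ \Delta+R'\end{bmatrix}.
\]
Let $\beta=\|H\|_\infty^2+1$ and $\gamma^2=1+\beta\epsilon^4$. The choice $R=R^*$, $R'=-\epsilon^2(H-H[0])$ gives $\Lambda^\sim\Lambda=I+\epsilon^4H^\sim H$, so it is $\gamma$-admissible.

Conversely, take any $\gamma$-admissible controller. We have $\|\Delta+R'\|_2^2\ge\tr(\Delta^\top\Delta)\ge q'-\epsilon^2\|\Theta\|_2^2$. With \eqref{eq:pyth} this gives
\[
q'(1+\beta\epsilon^4)\ \ge\ \|\Lambda\|_2^2\ \ge\ q'+\epsilon^2\|R-R^*\|_2^2 .
\]
So $\|R-R^*\|_2^2\le q'\beta\epsilon^2$. Neither $R^*$ nor $\beta$ depends on $\epsilon$. By lower semicontinuity of the degree, for small enough $\epsilon$ every such $R$ has $\deg R\ge\deg R^*\ge pn+\nu$. The controller contains $O_1RO_2$ as a submatrix, so its order is at least $pn+\nu$.
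\end{proof}

\begin{rem}
\label{rem:meg}
Megretski's example shows that nestedness cannot be dropped from Theorem \ref{thm:order}. Delete any rows and columns of $d$ that are entirely infinite. If the sets $\{j:d_{ij}<\infty\}$ are totally ordered by inclusion, then $d$ is nested. Otherwise, after relabelling, $d_{11}$ and $d_{22}$ are finite and $d_{12}=d_{21}=\infty$. Put
\[
\T1=\begin{bmatrix}1&\lambda/2\\ \lambda/2&1\end{bmatrix},\qquad \T2=\begin{bmatrix}0&\lambda^2\\ \lambda^2&0\end{bmatrix}.
\]
By \cite[Theorem 1]{Meg13}, the infimum of $\|\T1+\T2Q\|_\infty$ over diagonal $Q\in\stab$ equals its minimum over diagonal $Q\in\Hinf$, and the minimizer is unique and irrational. Consider the plant
\[
\zeta=\lambda^N\T1w+\T2\diag(\lambda^{N-d_{11}},\lambda^{N-d_{22}})\begin{bmatrix}u_1\\u_2\end{bmatrix},\qquad \begin{bmatrix}y_1\\y_2\end{bmatrix}=w,
\]
with all other measurements zero. Its stable closed loops are exactly $\lambda^N(\T1+\T2Q)$ with $Q\in\stab$ diagonal. By the limit argument of Section \ref{sec:notation}, the least order of a $\gamma$-admissible controller is unbounded as $\gamma\downarrow\gamma_{\inf}$.
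\end{rem}

\section{Examples}
\label{sec:example}

Consider the three-player chain of \cite{M14}, with scalar channels and delay $\tau\ge1$ on each link. Here
\[
d=\begin{bmatrix}0&\tau&2\tau\\ \tau&0&\tau\\ 2\tau&\tau&0\end{bmatrix},\qquad
A=\begin{bmatrix}.5&.2&0\\ .2&.5&.2\\ 0&.2&.5\end{bmatrix},
\]
with $B_2=C_2=I$, $B_1=C_1^\top=[\,I\ \ 0\,]$, $D_{21}=D_{12}^\top=[\,0\ \ I\,]$ and $D_{11}=0$. The matching $\{(1,3),(3,1)\}$ has weight $4\tau-2$, and $a=b=(\tau,0,\tau-1)$ is a cover of the same size. So $\nu=4\tau-2$. The plant is stable and satisfies the rank conditions of Corollary \ref{cor:opt}. Hence an exactly optimal controller of order at most $4\tau+1$ exists for every $\tau$.

For $\tau=1$ the pattern is QI, and Theorem \ref{thm:lmi} gives a controller of order $5$ from an LMI in which $G$ is $8\times8$. For $\tau\ge2$ it is not QI, since $I\in\Sd$ while $(P_{22})_{13}[3]=0.04$ and $3<d_{13}$. The reduction of \cite{M14} then no longer applies, but the order bound and the existence of an optimum remain valid.

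As a second example, take $q\ge2$ players with scalar channels. Let all delays be at most one, except that the delay to and from player $1$ is $N\ge2$ for every other player. Every measurement then reaches some player with delay $N$, and buffering all of them takes $q(N-1)$ states. However, the positive weights lie in one row and one column, so $\nu=2(N-1)$. Order $n+2(N-1)$ suffices however many players there are. By Theorem \ref{thm:sharp}, for each $n\ge q$ some plant requires it.

\section{Conclusion}
\label{sec:conc}

For nested delay patterns, controllers of order $pn+\nu$ achieve every strict $\Hinf$ bound that stabilizing rational controllers can achieve, with or without quadratic invariance. Under quadratic invariance they are computed from one LMI in the plant matrices, without the stability, rank and orthogonality assumptions of \cite{M14}. For strongly connected patterns and $n\ge\min(m,q)$, the worst-case order is exactly $n+\nu$.

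Two questions are left open. For $p>1$ we proved sharpness only after enlarging the pattern, so the worst-case order of an individual pattern with few channels per level may be smaller. We have also not determined the least total memory of an implementation in which each node keeps its own states.

\end{document}
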